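# Subexponential approximation schemes for nonnegative polynomial optimization over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a polynomial of fixed degree in $n$ variables, with nonnegative rational coefficients, over a fixed number of unit spheres. We prove that for every $\delta>0$ there are a constant $c>0$ and a deterministic algorithm which attains $1-n^{-c}$ times the optimal value in time $\exp(O(n^\delta))$, up to a factor polynomial in the input size. This covers nonnegative forms, nonnegative bi-quadratic forms, and the spectral norm of nonnegative tensors of fixed order. Consequently, under the Exponential Time Hypothesis, approximation with constant relative error, or even relative error $n^{-o(1)}$, is not NP-hard. This range is sharp, because relative error $n^{-c}$ is NP-hard for every fixed $c>0$.

**Keywords** Approximation scheme, polynomial optimization, nonnegative tensor, entropy inequality

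**MSC** 90C26, 68W25, 15A69

## 1 Introduction

A $d$-th order *tensor* $\mathscr T$ is a real function on a product $E=V_1\times\cdots\times V_d$ of finite sets. It is *nonnegative* if all its entries are. For a tuple $x=(x_1,\dots,x_d)$ with $x_s\in\mathbb R^{V_s}$, let

$$\mathscr Tx=\sum_{e\in E}\mathscr T(e)\,x_1(e_1)\cdots x_d(e_d),\qquad \|\mathscr T\|=\max_{\|x_1\|=\cdots=\|x_d\|=1}\mathscr Tx .$$

The order $d\geqslant3$ is fixed throughout. For a nonnegative symmetric tensor $\mathscr A$ and a nonnegative partially symmetric tensor $\mathscr B$, Zhang, Zhou, Caccetta and Alqahtani [18] studied the models

$$\text{(P1)}\quad \max\ \sum a_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d}\quad\text{s.t. }\|x\|=1,\ x\in\mathbb R^n;$$

$$\text{(P2)}\quad \max\ \sum b_{ijkl}x_ix_jy_ky_l\quad\text{s.t. }\|x\|=\|y\|=1,\ x\in\mathbb R^{n'},\ y\in\mathbb R^{n''}.$$

In (P2) we put $n=n'+n''$. Both models, and the computation of $\|\mathscr T\|$ for $\mathscr T\geqslant0$, are cases of

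$$\text{(P)}\quad \max\ f(x)\quad\text{s.t. }x=(x^{(1)},\dots,x^{(k)})\in\mathbb R^n,\ \ \|x^{(1)}\|=\cdots=\|x^{(k)}\|=1,$$

where $k$ is fixed and $f$ has degree at most $d$ and nonnegative rational coefficients. The optimal value is denoted by $f_{\max}$.

**Definition 1.1** For $0<C\leqslant1$, a feasible point $\overline x$ is a *$C$-bound approximation solution* if $f(\overline x)\geqslant Cf_{\max}$.

Polynomial-time algorithms for (P1) and (P2) were given in [8,11,15,18,20]. Their bounds decay like a power of the dimension. Bhattiprolu et al. [4] obtained a trade-off between bound and running time for (P1); see [6] for a recent account. This trade-off reaches a constant bound only in exponential time.

For forms of even degree with nonnegative coefficients, Barak, Kelner and Steurer [2] achieved additive error $\varepsilon\|M\|$ in quasi-polynomial time, where $M$ is a matrix unfolding of the tensor; see also [12]. However, $\|M\|/f_{\max}$ can be a power of $n$ [4]. For the special quartics that express the $2\to4$ norm of an $n\times n$ projector, with no sign condition, constant relative error is possible in time $\exp(\widetilde O(\sqrt n))$ [10]. On the other side, the classical NP-hardness reductions [11,13,14] produce only an inverse polynomial gap.

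These results leave open whether (P1) and (P2) are NP-hard to approximate within some constant factor. We show that they are not, unless the Exponential Time Hypothesis (ETH) [9] fails. Our main result, Theorem 4.2, is compared with earlier bounds in Table 1.

Table 1 Approximation bounds for nonnegative coefficients and fixed $d,k$

| problem | bound | running time | source |
|---|---|---|---|
| (P1), $d$ even | $d!\,d^{-d}n^{-(d-2)/4}$ | polynomial | [18] |
| (P1), $d$ odd | $d!\,d^{-d}n^{-(d-1)/4}$ | polynomial | [18] |
| (P2) | $\min\{n',n''\}^{-1/2}$ | polynomial | [18] |
| (P1) | $\Omega((q/n)^{(d-2)/4})$ | $n^{O(q)}$ | [4] |
| (P1), (P2), (P) | $1-n^{-c}$, with $c=c(d,k,\delta)>0$ | $\exp(O(n^\delta))$, any $\delta>0$ | Theorem 4.2 |

The exponent $c$ given by the proof is very small, so the algorithm is of theoretical interest. We do not obtain a polynomial or quasi-polynomial running time.

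The algorithm rests on a comparison principle, Theorem 4.1. If no short program distinguishes the measures $x_s^2$ from $y_s^2$, then $\mathscr Ty$ is almost as large as $\mathscr Tx$. Section 2 shows that every $x$ has such a model $y$ with a short description. It also splits a tensor into smaller blocks and a rapidly mixing core. Section 3 proves the entropy inequality that controls the core. Section 4 treats the blocks by induction and gives the algorithm.

Several ingredients come from earlier work. Treating $x^2$ as a distribution, with entropy as the measure of progress, follows [2]. The decomposition is modelled on that of Arora, Barak and Steurer [1], and guessing a few vertices of the solution goes back at least to [3]. Lemma 2.2 is a form of the simulation theorem in [16]. We also use the entropy form of Brascamp–Lieb inequalities [5], conditionally independent copies [19], soft covering [17], and a filtration by slopes analogous to that of [7].

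We close with notation. Elements of $E$ are *edges*, and elements of the sets $V_s$ are *vertices*. A function on $V_s$ is also viewed as a function of $e\in E$ through $e_s$. Products, quotients and powers of functions are entrywise. For a measure $P$ on $E$, we write $P(\phi)=\sum_eP(e)\phi(e)$ and $P(S)=P(1_S)$, and $P_s$ is the marginal on $V_s$. We set $P_0=P$ and $e_0=e$. The operator $\Pi_s$ is conditional expectation given $e_s$, an orthogonal projection in $L^2$ of the measure under discussion. For $S\subset E$, the set $S_s$ is its projection to $V_s$, and $\mathscr T_S=\mathscr T1_S$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D(\cdot\|\cdot)$. Logarithms are natural.

## 2 Decompositions and short programs

Fix $w$ such that $1/w\geqslant10$ is an integer. Let $N$ be a sufficiently large power of $2^{1/w^2}$, let $|E|\leqslant N$, and put

$$\tau=N^{-w^2}.$$

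Asymptotic notation refers to $N\to\infty$ with all constant parameters fixed. It is uniform in the tensors, vectors and measures involved.

A *block system* is a family of disjoint sets $Z\subset E$, called blocks. Each block has two distinct *active* indices $s,s'$ and satisfies $|Z_s|\leqslant N^{-w}|V_s|$. The system has *load* $R$ if, for every $i$, each $v\in V_i$ lies in $Z_i$ for at most $R$ blocks with $i$ active.

**Algorithm 2.1** **Step 0** Input a measure $P$ on $E$, positive integers $t,\Theta$, and the numbers $n_s=|V_s|$. Put $p_s=P_s+1/n_s$ and $\mathcal C=\operatorname{supp}P$. Below, $P'=P1_{\mathcal C}$ for the current $\mathcal C$, and the operators $\Pi_s$ refer to $P'$.

**Step 1** While some vertex satisfies $0<P'_s(v)<p_s(v)/\Theta$, discard its edges from $\mathcal C$.

**Step 2** For every sequence $s_0,\dots,s_t$ with distinct consecutive terms and every $v$ with $P'_{s_0}(v)>0$, compute

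$$f_0=1_{\{e_{s_0}=v\}}/P'_{s_0}(v),\qquad f_i=\Pi_{s_i}f_{i-1}.$$

For $0\leqslant i<t$ and $\lambda\geqslant0$, consider the vertex sets $A=\{f_i^2>\lambda\}$ and $A'=\{f_{i+1}^2>\lambda\}$, omitting vertices of zero mass. Let $Z=\{e\in\mathcal C:e_{s_i}\in A,\ e_{s_{i+1}}\in A'\}$. If some choice gives

$$|A|\leqslant N^{-w}n_{s_i},\qquad P(Z)\geqslant N^{-5/t}\big(P'_{s_i}(A)+P'_{s_{i+1}}(A')\big)>0,$$

then remove $Z$ from $\mathcal C$, record it as a block with active indices $s_i,s_{i+1}$, and go to Step 1.

**Step 3** Discard from the blocks all edges through vertices that occurred in more than $\Theta^2N^{5/t}$ of the recorded sets $A,A'$. Output the blocks, the *core* $\mathcal C$, and the set $\mathcal J$ of discarded edges.

**Lemma 2.1** *Suppose that $P(E)=O(1)$, that $t\geqslant10/w$ is fixed, and that $\Theta\leqslant N^{w/4}$. Then the blocks have load $\Theta^2N^{5/t}$, and $P(\mathcal J)=O(1/\Theta)$. Moreover, the operators of $P1_{\mathcal C}$ satisfy*

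$$\Pi_{s_{2t}}\cdots\Pi_{s_0}f\leqslant N^{3w}P(f1_{\mathcal C})\quad\text{on }\mathcal C \tag{1}$$

*for all $f\geqslant0$ and all sequences with distinct consecutive terms.*

*Proof* The load is enforced by Step 3. Step 1 treats each vertex at most once, so it discards mass $O(1/\Theta)$. The total $p$-mass of the recorded sets $A,A'$, counted with multiplicity, is at most $\Theta N^{5/t}P(E)$. By Markov's inequality, Step 3 also discards mass $O(1/\Theta)$.

We claim that, at termination, $\|f_t\|^2\leqslant N^{3w}$ in $L^2(P')$ for every choice in Step 2. Suppose not. The norms $\|f_i\|$ are nonincreasing, and $\|f_0\|^2\leqslant\Theta N\leqslant N^2$. Hence some consecutive pair $f=f_i$, $g=f_{i+1}$ has $\|g\|^2\geqslant N^{-2/t}\|f\|^2$. Put $\Sigma=\|f\|^2+\|g\|^2>N^{3w}$. Since $P'(fg)=\|g\|^2\geqslant N^{-2/t}\Sigma/2$, the Cauchy–Schwarz inequality gives

$$P'(\min\{f^2,g^2\})\geqslant P'(fg)^2/\Sigma\geqslant N^{-4/t}\Sigma/4 .$$

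The left side is the integral of $P(Z)$ over $\lambda$, while $\Sigma$ is the integral of $P'_{s_i}(A)+P'_{s_{i+1}}(A')$. The range $\lambda\leqslant N^{5w/2}$ contributes $O(N^{5w/2})=o(N^{-4/t}\Sigma)$ to the first integral. So some $\lambda>N^{5w/2}$ satisfies the second condition of Step 2. As $P'(f)=1$, we have $P'_{s_i}(A)\leqslant N^{-5w/4}$. Step 1 then gives $|A|\leqslant\Theta n_{s_i}N^{-5w/4}\leqslant N^{-w}n_{s_i}$, which contradicts termination.

It suffices to prove (1) for the functions $f=f_0$. In that case each value of the left side is the inner product of two functions of the form $f_t$, one for each half of the sequence. The claim bounds it by $N^{3w}$. □

**Definition 2.1** An *array* is a rational-valued function on $E$. A *program* starts from a list $X$ of arrays. Each instruction creates one new array, which is one of the following:

1. the constant $1$, or an indicator $1_{\{e_s=v\}}$;
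2. $f+g$, $f-g$, $fg$, $f/g$ (with $a/0=0$), or $1_{\{f>g\}}$, for earlier arrays $f,g$;
3. the sum of an earlier array over one coordinate;
4. an output of Algorithm 2.1 on the positive part of an earlier array, with positive integer parameters $t\leqslant\log N$ and $\Theta,n_1,\dots,n_d\leqslant N$ specified in the instruction.

Sets are encoded by their indicators. A block system is encoded by arrays giving the block number and the active indices of each edge. The *cost* of an object *given* $X$ is the least length of a program producing it. A *test* is an array with values in $[0,1]$.

Marginals and conditional expectations cost $O(1)$. Fractions of integers of size $N^{O(1)}$ cost $O(\log N)$, and numerical thresholds are rounded to such fractions when needed. Given the indicator of a sub-box of $E$, a program on that sub-box can be simulated on $E$ with a constant factor increase in length.

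**Lemma 2.2** *Let $u_1,\dots,u_q$, with $q=O(\log N)$, be measures of mass $O(1)$. Suppose that each is defined on $E$, on some $V_s$, or on a subset of $V_s$ belonging to $X$. For $m\geqslant\log N$, there are positive functions $y_1,\dots,y_q$ on the respective domains, of total cost at most $mN^{2w^2+o(1)}$ given $X$, such that*

$$|\langle u_j-y_j^2,\phi\rangle|\leqslant\tau$$

*for every $j$ and every test $\phi$ on its domain of cost at most $m$ given $(X,y_1,\dots,y_q)$.*

*Proof* Let the integer $C$ bound the masses. Start from $y_j=1/N$ and use the potential $\sum_j\langle y_j^2-u_j\log y_j^2,1\rangle$. It is initially $O(q\log N)$ and is always at least $-O(q)$.

Suppose that some test has $\Delta=\langle u_j-y_j^2,\phi\rangle$ with $|\Delta|>\tau$. Multiply $y_j$ by $1+\rho\operatorname{sgn}(\Delta)\phi$, where $\rho=\tau/(6C)$. Use $\log(1+z)\geqslant z-z^2$ for $|z|\leqslant1/2$, and $\langle y_j^2,\phi^2\rangle\leqslant C+|\Delta|$. The potential changes by at most

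$$-2\rho|\Delta|+\rho^2(|\Delta|+3C)\leqslant-\rho\tau/2 .$$

Thus there are $O(q\tau^{-2}\log N)$ updates, each of cost $O(m)$. □

## 3 An entropy inequality for mixing measures

For a tuple $g=(g_0,\dots,g_d)$, write $\Lambda g=g_0-\frac12\sum_{s=1}^dg_s$. Let $\nu,Q$ be probability measures on $E$, with $Q$ rational. Let $e$ have law $\nu$, and put $D_s=D(\nu_s\|Q_s)$ for $0\leqslant s\leqslant d$. Throughout this section we assume the following, where $B\geqslant1$, and $t$ and $0<\eta\leqslant1$ are fixed.

- **(A1)** $|\nu(\phi)-Q(\phi)|\leqslant1/\log N$ for all tests of cost at most $N^{10w}$ given $Q$.
- **(A2)** $\nu\leqslant\exp(B)\,Q$.
- **(A3)** The operators of $Q$ satisfy $\Pi_{s_{2t}}\cdots\Pi_{s_0}f\leqslant N^{4w}Q(f)$ for all $f\geqslant0$ and all sequences with distinct consecutive terms.
- **(A4)** $I(e;W)-\frac12\sum_{s=1}^dI(e_s;W)\geqslant-\eta\log N$ for every finite random variable $W$ jointly distributed with $e$.

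Our aim is to show that $\Lambda D$ is strictly positive unless $D_0$ is small.

A *forecast* is a finite random variable $W$, jointly distributed with $e$, together with a subprobability measure $Q^W$ for each value of $W$. We require $\nu^W\ll Q^W\ll Q$, where $\nu^W$ is the conditional law of $e$. Its cost is the largest cost of a measure $Q^W$ given $Q$. Define

$$h_s(W)=\frac{I(e_s;W)}{\log N},\qquad r_s(W)=\frac{D_s-\mathbb E\,D(\nu^W_s\|Q^W_s)}{B},\qquad0\leqslant s\leqslant d .$$

Thus $h_s$ measures the information revealed, and $r_s$ the improvement of the prediction. We have $0\leqslant h_0\leqslant1$, $r_0\leqslant1$ and $\Lambda h\geqslant-\eta$.

A forecast $W'$ *refines* $W$ if it determines $W$. The cost of the refinement is the largest cost of $Q^{W'}$ given $(Q,Q^W)$. Its increments are $\Delta r_s=r_s(W')-r_s(W)$ and $\Delta h_s=h_s(W')-h_s(W)$. Every forecast refines the constant forecast, whose measure is $Q$.

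**Lemma 3.1** *Let $W'$ refine $W$ at cost $m\geqslant1$.*

(a) *For each $s\geqslant1$, there is a refinement $W''$ of $W$, of cost at most $m+O(1)$, with $\Delta r_0(W'')=\Delta r_s(W')$ and $\Delta h_0(W'')=\Delta h_s(W')$.*

(b) *There is a refinement $W''$ of $W$, of cost $O(mN^w)$, with*

$$\Delta r_0(W'')\geqslant\Delta r_0(W'),\qquad\Delta h_0(W'')\leqslant(1-w)\Delta h_0(W')+2/\log N .$$

*Proof* (a) Given $(W,e)$, draw $W''$ from the law of $W'$ given $(W,e_s)$. To a value $\omega$ attach the measure $Q^\omega_s(e_s)\,Q^W(e\mid e_s)$, where $Q^\omega$ is the measure attached to $W'=\omega$. Both identities follow from the chain rule.

(b) Put $K=N^w$. Given $W$, draw independent copies $W'_1,\dots,W'_K$ of $W'$ and a uniform index $J$, and then draw $e$ from $\nu^{W'_J}$. Let $W''=(W'_1,\dots,W'_K)$ and $Q^{W''}=K^{-1}\sum_jQ^{W'_j}$. Since $\nu^{W''}=K^{-1}\sum_j\nu^{W'_j}$, convexity of relative entropy gives the first inequality.

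Let $\iota=\log(\nu^{W'}(e)/\nu^W(e))$. The likelihood ratios with $j\neq J$ have conditional mean $1$, so Jensen's inequality gives

$$I(e;W''\mid W)\leqslant\mathbb E\log(1+\exp(\iota)/K)\leqslant\log2+\mathbb E(\iota-w\log N)_+ .$$

Now $(\iota-w\log N)_+\leqslant(1-w)\iota_++w(\iota-\log N)_+$. Since $\mathbb E\exp(-\iota)\leqslant1$, we have $\mathbb E\iota_+\leqslant I(e;W'\mid W)+1$. Also, $\mathbb E(\iota-\log N)_+\leqslant\mathbb E[1/(N\nu^W(e))]\leqslant1$. The second inequality follows. □

When (a) is applied to a forecast $U$, viewed as a refinement of the constant forecast, we denote the result by $U^{(s)}$. Its densities with respect to $Q$ are obtained from those of $U$ by applying $\Pi_s$, and

$$h_0(U^{(s)})=h_s(U),\qquad r_0(U^{(s)})=r_s(U^{(s)})=r_s(U). \tag{2}$$

**Lemma 3.2** *There is a constant $C_0=C_0(d,\eta)$ with the following property. Let $r_0(W)\geqslant0$ and $\beta,\zeta\geqslant0$. Suppose that every refinement of $W$ of cost at most $C_0$ satisfies $\Delta r_0\leqslant\beta\Delta h_0+\zeta$. Then*

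$$\Lambda r(W)\leqslant\Lambda D/B+\beta\Lambda h(W)+2\beta\eta+d(\zeta+\eta).$$

*Proof* Put $L=\lceil1/\eta\rceil$ and $\beta_i=\beta(1-i/L)$. Let $C_L$ bound the cost of a point mass. Put $C_{i-1}=L^2C_i+C'$, where $C'$ is the additive cost in Lemma 3.1 (a).

Set $W_0=W$. For $1\leqslant i<L$, start from $W_{i-1}$ and apply refinements of cost at most $C_i$ with $\Delta r_0>\beta_i\Delta h_0+L^{-2}$ for as long as one exists. Since $r_0$ stays in $[0,1]$, there are at most $L^2$ steps. Call the result $W_i$. Finally, let $W_L=(W_{L-1},e)$, with the point mass at $e$ as its measure. Then $r_s(W_L)=D_s/B$ for all $s$.

Write $\Delta_i$ for the increment from $W_{i-1}$ to $W_i$. By construction, $\Delta_ir_0\geqslant\beta_i\Delta_ih_0$. Apply Lemma 3.1 (a) to this refinement, and use the hypothesis on $W_0$ or the stopping rule for $W_{i-1}$. This gives

$$\Delta_ir_s\leqslant\beta_{i-1}\Delta_ih_s+\zeta_i\qquad(s\geqslant1),$$

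where $\zeta_1=\zeta$ and $\zeta_i=L^{-2}$ for $i>1$. As $\sum_i\Delta_ih_0\leqslant1$, we obtain

$$\Lambda D/B-\Lambda r(W)\geqslant\sum_{i=1}^L\beta_{i-1}\big(\Lambda h(W_i)-\Lambda h(W_{i-1})\big)-\frac\beta L-d(\zeta+\eta).$$

By summation by parts, the sum equals $\frac\beta L\sum_{i=1}^L\Lambda h(W_i)-\beta\Lambda h(W)$. By (A4), this is at least $-\beta\eta-\beta\Lambda h(W)$. □

**Lemma 3.3** *Every forecast of cost at most $N^w\log^2N$ satisfies $r_0\leqslant h_0/(3w)+o(1)$. If, in addition, $Q^W\leqslant N^{4w}Q$ for all values of $W$, then $r_0\leqslant o(1)$.*

*Proof* Put $K=N^{4w}$, $\theta=1/\log N$ and $f^W=Q^W/Q$. Averaging over the marginal law of $W$, define functions on $E$ by

$$F_1=\mathbb E\big[f^W1_{\{f^W\leqslant K\}}\big],\qquad F_2=K\,\mathbb E\,1_{\{f^W>K\}} .$$

Then $Q(F_1+F_2)\leqslant1$. By Hoeffding's inequality, there are averages $\widetilde F_1,\widetilde F_2$ over $O(K^2\log^3N)$ values of $W$ that approximate $F_1,F_2$ uniformly within $\theta$. Their cost is $N^{9w+o(1)}$. Let $G=\{\widetilde F_1+\widetilde F_2\leqslant\theta^{-1/2}\}$. Markov's inequality and (A1) give

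$$\nu(E\setminus G)=o(1),\qquad\nu(F_11_G)-Q(F_11_G)=o(1).$$

Let $\mathcal G$ be the event that $e\in G$ and $f^W(e)\leqslant K$. We have

$$Br_0(W)=\mathbb E\log\frac{\nu(e)Q^W(e)}{Q(e)\nu^W(e)} .$$

On $\mathcal G$, bound the logarithm by $\nu f^W/\nu^W-1$. Off $\mathcal G$, use (A2) to bound it by $B+Q^W/\nu^W-1$. Taking expectations yields

$$Br_0(W)\leqslant\nu(F_11_G)-Q(F_11_G)+B\Pr(\mathcal G^c).$$

Hence $r_0(W)\leqslant p+o(1)$, where $p=\Pr(e\in G,\ f^W(e)>K)$. Under the additional hypothesis, $p=0$. In general, this event has probability at most $(\theta^{-1/2}+\theta)/K\leqslant N^{-3w}$ when $e$ and $W$ are drawn independently. The data processing inequality then gives $I(e;W)\geqslant3wp\log N-\log2$. □

**Theorem 3.1** *There is a positive integer $C=C(d,w,t)$ such that the following holds for each fixed $0<\alpha\leqslant1/2$ and all large $N$. If* (A1)–(A4) *hold with $\eta=\alpha^C$, and $D_0\geqslant\alpha B$, then $\Lambda D>\eta B$.*

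*Proof* Suppose that $\Lambda D\leqslant\eta B$. We find a forecast whose ratio $r_0/h_0$ is nearly maximal and show that part of its gain survives $2t+1$ projections. This will contradict (A3).

Put

$$C_1=\frac{13d}{w},\qquad\gamma=\tfrac14(2dC_1)^{-2t-1},\qquad J=1+\Big\lceil\frac{\log(2/(\alpha w))}{\log(1+\gamma)}\Big\rceil .$$

Since $\gamma$ does not depend on $\alpha$, we can choose $C$ so that $\eta=\alpha^C\leqslant w\alpha\gamma^{J+1}$ for all $\alpha\leqslant1/2$.

For $1\leqslant j\leqslant J+1$, let $M_j=jN^w\log N$. Let $\kappa_j$ be the least nonnegative number such that $r_0\leqslant\kappa_jh_0+\alpha\gamma^j$ for all forecasts of cost at most $M_j$. The forecast $W=e$ with point masses shows that $\kappa_j\geqslant\alpha/2$. Lemma 3.3 shows that $\kappa_j\leqslant1/w$. Hence some $j\leqslant J$ satisfies $\kappa:=\kappa_{j+1}<(1+\gamma)\kappa_j$.

By the minimality of $\kappa_j$, there is a forecast $W$ of cost at most $M_j$ with

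$$\sigma:=r_0(W)>\frac{\kappa h_0(W)}{1+\gamma}+\alpha\gamma^j .$$

Put $g_s=\kappa h_s-r_s$. Then $g_0(W)\leqslant\gamma\sigma$, both $\eta$ and $\kappa\eta$ are at most $\gamma\sigma$, and

$$g_0(U)\geqslant-\gamma\sigma\quad\text{for every }U\text{ of cost at most }M_{j+1}. \tag{3}$$

*Claim.* Let $U$ have cost at most $M_j+O(1)$, with $r_0(U)\geqslant0$ and $g_0(U)\leqslant\varepsilon\sigma$, where $\varepsilon\geqslant\gamma$. Then

$$\Lambda r(U)\leqslant C_1\varepsilon\sigma,\qquad g_s(U)\leqslant C_1\varepsilon\sigma\quad(1\leqslant s\leqslant d). \tag{4}$$

Take any refinement of $U$ of cost at most $C_0$, and apply Lemma 3.1 (b). The resulting forecast has total cost at most $M_{j+1}$, so (3) applies to it. For large $N$, the original refinement therefore satisfies

$$\Delta r_0\leqslant(1-w)\kappa\,\Delta h_0+3\varepsilon\sigma .$$

Lemma 3.2 now gives

$$\Lambda r(U)\leqslant(1-w)\kappa\Lambda h(U)+(4d+3)\varepsilon\sigma . \tag{5}$$

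Substituting $\Lambda r=\kappa\Lambda h-g_0+\frac12\sum_{s\geqslant1}g_s$, we get

$$w\kappa\Lambda h(U)+\tfrac12\sum_{s=1}^dg_s(U)\leqslant(4d+4)\varepsilon\sigma .$$

By (A4), (2) and (3), each of the $d+1$ terms on the left is at least $-\varepsilon\sigma$. So each is at most $(5d+4)\varepsilon\sigma$. Together with (5), this proves the claim.

Starting from $U_0=W$, we construct $U_{i+1}=U_i^{(s_i)}$ for $0\leqslant i\leqslant2t$, with $s_i\neq s_{i-1}$, so that

$$g_0(U_i)\leqslant C_1^i\gamma\sigma,\qquad r_0(U_i)\geqslant(2d)^{-i}\sigma .$$

For $i\geqslant1$, (2) gives $r_{s_{i-1}}(U_i)=r_0(U_i)$. Thus (4) and the choice of $\gamma$ imply

$$\sum_{s\geqslant1,\ s\neq s_{i-1}}r_s(U_i)\geqslant r_0(U_i)-2C_1^{i+1}\gamma\sigma\geqslant\tfrac12r_0(U_i).$$

The same holds for $i=0$ with no index omitted. Choose $s_i$ to give the largest term. Then (2) and (4) yield the bounds for $U_{i+1}$.

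The densities of $U_{2t+1}$ have the form $\Pi_{s_{2t}}\cdots\Pi_{s_0}f$ with $Q(f)\leqslant1$. By (A3) and Lemma 3.3, $r_0(U_{2t+1})\leqslant o(1)$. This contradicts $r_0(U_{2t+1})\geqslant(2d)^{-2t-1}\alpha\gamma^J$. □

## 4 Approximation solutions for (P1) and (P2)

In this section $\Theta=\lceil N^\xi\rceil$ for a small constant $\xi>0$. We write $p\lesssim q$ for $p\leqslant q+N^{o(1)}/\Theta$.

Let $X$ be a list of arrays containing a nonnegative tensor $\mathscr T$ with $\|\mathscr T\|\leqslant1$. Let $a,b$ be tuples of nonnegative vectors of norm $O(1)$, where $b$ has cost $O(1)$ given $X$. For a fixed rational $0<\gamma\leqslant1/2$, we say that $b$ *dominates* $a$ if there is an index $s^*$ such that

$$\langle a_s^2,\phi\rangle\leqslant\langle b_s^2,\phi\rangle+O(\tau)\quad(1\leqslant s\leqslant d), \tag{6}$$

$$\langle a_{s^*}b_{s^*},\phi\rangle\leqslant(1-\gamma)\langle b_{s^*}^2,\phi\rangle+O(\tau) \tag{7}$$

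for all tests $\phi$ on the relevant vertex set of cost at most $N^{11w}$ given $X$.

**Lemma 4.1** *Fix $t\geqslant10/w$, and let $\xi>0$ be small enough in terms of $d,w,t,\gamma$. Suppose that $O(1)$ pairs $(a,b)$ are given, in each of which $b$ dominates $a$. Then there is a block system of load $\Theta^2N^{5/t+o(1)}$ and of cost at most $N^{11w}$ given $X$ such that*

$$\mathscr T_S\,a\lesssim\mathscr T_S\,b$$

*for each pair and each set $S$ that avoids the blocks and has cost at most $N^w$ given $X$ and the block system.*

*Proof* Let $C$ be as in Theorem 3.1. For a large integer $B_0$, put

$$B_j=2^jB_0,\qquad\alpha_0=\frac{\gamma}{8dB_0},\qquad\alpha_j=\frac1{8d}\ \ (j\geqslant1),\qquad\eta_j=\alpha_j^C .$$

Let $\theta_0=1-\eta_0/2$ and $\theta_j=2^{-j-1}\eta_0$ for $j\geqslant1$, so that $\sum_j\theta_j=1$. Since $\log(1/\eta_0)=O(\log B_0)$, we can fix $B_0$ so that

$$\log(1/\theta_0)\leqslant\eta_0,\qquad\log(1/\theta_j)\leqslant\eta_jB_j\quad(j\geqslant1). \tag{8}$$

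We require $\xi<\min\{\eta_0,w^2/4\}$.

Consider one pair. By (6), setting $a_s$ to zero where $b_s<1/N$ changes $\mathscr T_Sa$ by $O(\sqrt\tau)$, and it preserves domination. After doing so, put

$$\mu=\mathscr T\prod_sa_s,\qquad M=\mathscr T\prod_sb_s,\qquad\lambda=\sum_s\log(a_s/b_s).$$

On the support of $\mu$ we have $\lambda\leqslant O(\log N)$. Split $\mu$ into $O(\log\log N)$ measures $\mu^j$. Here $\mu^0$ is the part where $\lambda\leqslant B_0$, and $\mu^j$ is the part where $B_{j-1}<\lambda\leqslant B_j$.

Apply Lemma 2.2 to these measures for all pairs at once, with $m=2N^{10w}$. We obtain measures $P^j$ that agree with $\mu^j$ within $\tau$ on all tests of that cost, given $X$ and all the measures $P^j$. Their total cost is at most $N^{10w+2w^2+o(1)}$.

Let $G^j$ be the set of edges with $P^j_s(e_s)\leqslant\Theta^2b_s(e_s)^2$ for all $s$. The vertices violating this inequality have $b_s^2$-mass $O(\Theta^{-2})$, and hence $a_s^2$-mass $O(\Theta^{-2})$ by (6). Since $\|\mathscr T\|\leqslant1$, it follows that $\mu(E\setminus G^j)=O(1/\Theta)$.

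Run Algorithm 2.1 on the restriction of $P^j$ to

$$S^j=G^j\cap\{P^j>\theta_jM\}.$$

We show that its core satisfies $P^j(\mathcal C)<1/\Theta$. Suppose not, and let $\nu$ and $Q$ be the normalized restrictions of $\mu^j$ and $P^j$ to $\mathcal C$. The normalizing constants have ratio $1+O(\Theta\tau)$. Thus (A1) holds, and

$$\log(\nu/Q)\leqslant\lambda+\log(1/\theta_j)+o(1). \tag{9}$$

By (8), this gives (A2) with $B=2B_j$. Lemma 2.1 gives (A3).

To check (A4), define, for probability measures $\pi$ on the support of $\mathscr T$,

$$\Phi(\pi)=\pi(\log\mathscr T)+H(\pi)-\tfrac12\sum_sH(\pi_s)=\pi\Big(\log\frac{\mathscr T\prod_s\sqrt{\pi_s}}{\pi}\Big).$$

Jensen's inequality gives $\Phi(\pi)\leqslant\log\|\mathscr T\|\leqslant0$. On the other hand, $\nu\leqslant2\Theta\,\mathscr T\prod_sa_s$ and $\|a_s\|=O(1)$ give $\Phi(\nu)\geqslant-\log\Theta-O(1)$. Therefore

$$I(e;W)-\tfrac12\sum_sI(e_s;W)=\Phi(\nu)-\mathbb E\,\Phi(\nu^W)\geqslant-\eta_j\log N .$$

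Next put $\lambda_s=\nu(\log(a_s/b_s))$. The function $Q_s/(\Theta^3b_s^2)$ is a test allowed in (6) and (7). Hence

$$Q(a_s^2/b_s^2)\leqslant1+o(1),\qquad Q(a_{s^*}/b_{s^*})\leqslant1-\gamma+o(1).$$

The inequality $D_s\geqslant\nu(\log F)-\log Q(F)$, valid for nonnegative functions $F$ on $V_s$, now gives

$$D_s\geqslant2\lambda_s-o(1),\qquad D_{s^*}\geqslant\lambda_{s^*}+\gamma-o(1). \tag{10}$$

By (9), $D_0\leqslant\sum_s\lambda_s+\log(1/\theta_j)+o(1)$. With (8) and (10), this yields $\Lambda D\leqslant\eta_jB$.

Recall that $0\leqslant D_s\leqslant D_0$. If $j\geqslant1$, then $dD_0\geqslant2\sum_s\lambda_s-o(1)\geqslant B_j-o(1)$. If $j=0$, use $D_s\geqslant\lambda_s-o(1)$ for $s\neq s^*$, which follows from (10) and $D_s\geqslant0$. Then

$$dD_0\geqslant\sum_s\lambda_s+\gamma-o(1)\geqslant\gamma-\eta_0-o(1)\geqslant\gamma/2 .$$

In both cases $D_0\geqslant\alpha_jB$, contradicting Theorem 3.1. Thus $P^j(\mathcal C)<1/\Theta$.

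Collect the blocks from all runs, and remove from each block the edges of earlier ones. This block system has the required load and cost. For $S$ as in the statement, $S\cap S^j$ lies in the core and the discarded set of the corresponding run. Therefore

$$\mu^j(S)\leqslant P^j(S\cap G^j)+O(1/\Theta)\leqslant\theta_jM(S)+O(1/\Theta).$$

Summing over $j$ completes the proof. □

We can now prove the comparison principle. Put $m_\ell=N^{13w+3\ell w^2}$.

**Theorem 4.1** *For every integer $\ell\geqslant0$ there is $c_\ell=c_\ell(d,w)>0$ such that the following holds for large $N$. Let $|E|\leqslant N$ and $|E|<N^{\ell w}$. Let $\mathscr T$ be rational and nonnegative, with $\|\mathscr T\|\leqslant1$. Let $x_s\geqslant0$ have norm at most $1$, and let $y_s>0$ be rational. Suppose that*

$$|\langle x_s^2-y_s^2,\phi\rangle|\leqslant\tau \tag{11}$$

*for every $s$ and every test on $V_s$ of cost at most $m_\ell$ given $(\mathscr T,y)$. Then*

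$$\mathscr Tx\leqslant\mathscr Ty+N^{-c_\ell}.$$

*Proof* We use induction on $\ell$. The case $\ell=0$ is vacuous. For $\ell\geqslant1$, put

$$c'=\min\{c_{\ell-1},w^2\},\qquad t=\lceil20/c'\rceil,\qquad\sigma_*=2^{-d-2},\qquad\gamma=\sigma_*^2/2 .$$

Choose $\xi\leqslant w^2/(10t)$ small enough for Lemma 4.1. Let $\mu=\mathscr T\prod_sx_s$ and $M=\mathscr T\prod_sy_s$. We prove that $\mu(E)\lesssim M(E)$, so that $c_\ell=\xi/2$ works.

*Partition of the edges.* By Lemma 2.2, there are positive vectors $z_s$ such that

$$|\langle(x_s-y_s)^2-z_s^2,\phi\rangle|\leqslant\tau \tag{12}$$

for all tests of cost at most $N^{12w}$ given $X=(\mathscr T,y,z)$. These tests have cost at most $N^{13w}$ given $(\mathscr T,y)$, so they also satisfy (11). Consequently,

$$|\langle x_sy_s-y_s^2+z_s^2/2,\phi\rangle|\leqslant\tau . \tag{13}$$

Put $\sigma_s=z_s/y_s$. Call a vertex *far* if $\sigma_s>\sigma_*$, and *heavy* if $M_s>\Theta^2y_s^2$. Heavy vertices have $y_s^2$-mass $O(\Theta^{-2})$, and hence $x_s^2$-mass $O(\Theta^{-2})$. So the edges through heavy vertices have $\mu$-mass $O(1/\Theta)$.

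We apply Lemma 4.1 to the following pairs.

1. For each $s^*$, take $(x,y)$ with both $x_{s^*}$ and $y_{s^*}$ restricted to the far vertices.
2. Take $(x,y)$ with $y_1$ doubled.
3. For each $F\subset\{1,\dots,d\}$ with $|F|\geqslant3$, take $(a_s,b_s)=(|x_s-y_s|,z_s)$ for $s\in F$ and $a_s=b_s=y_s$ otherwise. Then double one of the vectors $b_s$.

Condition (6) follows from (11) and (12). For the first type, (7) follows from (13). For the other two types, (7) holds at the doubled index, because $ab\leqslant a^2+b^2/4$.

Consider the edges that avoid the resulting blocks and the heavy vertices. Let $S$ consist of those with a far vertex. Splitting $S$ by the first far index and using the pairs of the first type gives $\mu(S)\lesssim M(S)$.

Run Algorithm 2.1 on the restriction of $M$ to the other edges under consideration. It produces further blocks, a core $\mathcal C$ and a discarded set $\mathcal J$. The pair of the second type gives $\mu(\mathcal J)\lesssim2M(\mathcal J)\lesssim0$. Merge the two block systems and delete from them the edges through heavy vertices. It remains to compare $\mu$ with $M$ on the core and on the blocks.

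*The core.* Put $P=M1_{\mathcal C}$, $\theta=\Theta^2\tau$, and

$$\psi_s=x_s/y_s-1,\qquad\chi_s=\psi_s+\sigma_s^2/2 .$$

On $\mathcal C$ we have $\sigma_s\leqslant\sigma_*$, and everywhere $P_s\leqslant\Theta^2y_s^2$. By (12) and (13), every test $\phi$ on $V_s$ of cost at most $N^{8w}$ given $P$ satisfies

$$P(\chi_s\phi)=O(\theta),\qquad P(\chi_s^2\phi)\leqslant P(\phi)+O(\theta). \tag{14}$$

In particular, $\chi_s$ and $\psi_s$ have norm $O(1)$ in $L^2(P)$.

Fix $s'\neq s$, and put $A=\Pi_s\Pi_{s'}\Pi_s$ and $g=A^t\chi_s$. Then

$$g=\sum_vP_s(v)\chi_s(v)\,k_v,\qquad k_v=A^t\big(1_{\{e_s=v\}}/P_s(v)\big),$$

and $0\leqslant k_v\leqslant N^{3w}$ by (1). Sample $O(N^{6w}\theta^{-2}\log N)$ vertices with probabilities proportional to $P_s|\chi_s|$, and round the normalizing constant. Hoeffding's inequality gives a function $\widetilde g$ on $V_s$, of cost at most $N^{7w}$ given $P$, with $|\widetilde g-g|\leqslant\theta$.

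Let $G=\{|\widetilde g|\leqslant\theta^{-1/2}\}$. The first part of (14) gives $P(\chi_s\widetilde g1_G)=O(\sqrt\theta)$. Since $\|\widetilde g\|=O(1)$, we have $P(G^c)=O(\theta)$. The second part of (14) and the Cauchy–Schwarz inequality then give $P(\chi_s\widetilde g1_{G^c})=O(\sqrt\theta)$. Hence $P(\chi_sA^t\chi_s)=O(\sqrt\theta)$. As $A$ is positive semidefinite, Hölder's inequality yields

$$\|\Pi_{s'}\chi_s\|^2=P(\chi_sA\chi_s)\leqslant P(\chi_sA^t\chi_s)^{1/t}\|\chi_s\|^{2-2/t}=O(\Theta^{-2}).$$

It follows that

$$P(\psi_s)=-\tfrac12P(\sigma_s^2)+O(\theta),\qquad P(\psi_s\psi_{s'})=\tfrac14P(\sigma_s^2\sigma_{s'}^2)+O(1/\Theta).$$

For $|F|\geqslant3$, the pairs of the third type give $P(\prod_{s\in F}|\psi_s|)\lesssim2P(\prod_{s\in F}\sigma_s)$. Expand $\mu(\mathcal C)=P(\prod_s(1+\psi_s))$ and write $\sigma=\max_s\sigma_s$. Since $\sigma\leqslant2^{-d-2}$ on $\mathcal C$, we obtain

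$$\mu(\mathcal C)\lesssim P\big(1-\tfrac12\sigma^2+2^{d+1}\sigma^3\big)\leqslant M(\mathcal C).$$

*The blocks.* Let $Z$ be a block with active indices $s,s'$. For $i\in\{s,s'\}$, put

$$\rho_{Z,i}=\|x_i1_{Z_i}\|,\qquad\omega_{Z,i}=(M1_Z)_i/y_i^2\leqslant\Theta^2 .$$

We claim that

$$\mu(Z)\leqslant\sum_{i\in\{s,s'\}}\Big(\tfrac12\langle x_i^2,\omega_{Z,i}\rangle+\rho_{Z,i}^2\,(N^{-c'}+\Theta^2\tau)\Big). \tag{15}$$

This is clear if some $\rho_{Z,i}$ is zero. Otherwise, let $\widehat x_i$ be the normalized restriction of $x_i$ to $Z_i$. Apply Lemma 2.2 to $\widehat x_s^2$ and $\widehat x_{s'}^2$, with $m=m_{\ell-1}\log N$ and with $X,Z,Z_s,Z_{s'}$ as data. This gives vectors $\widehat y_s,\widehat y_{s'}$. For the inactive indices, put $\widehat x_i=x_i$ and $\widehat y_i=y_i$.

The tensor $\mathscr T_Z$ has norm at most $1$, by nonnegativity. It is supported on the sub-box obtained by replacing $V_s,V_{s'}$ with $Z_s,Z_{s'}$, which has fewer than $N^{(\ell-1)w}$ elements. The hypothesis (11) at level $\ell-1$ holds for the active indices by construction. For the inactive indices, each required test has cost at most

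$$N^{13w}+m_{\ell-1}N^{2w^2+o(1)}\leqslant m_\ell$$

given $(\mathscr T,y)$, so the hypothesis holds for them too. By induction,

$$\mu(Z)\leqslant\rho_{Z,s}\rho_{Z,s'}\big(\mathscr T_Z\widehat y+N^{-c'}\big).$$

The arithmetic–geometric mean inequality gives

$$\rho_{Z,s}\rho_{Z,s'}\mathscr T_Z\widehat y=M\Big(1_Z\,\frac{\rho_{Z,s}\widehat y_s}{y_s}\,\frac{\rho_{Z,s'}\widehat y_{s'}}{y_{s'}}\Big)\leqslant\frac12\sum_{i\in\{s,s'\}}\rho_{Z,i}^2\langle\widehat y_i^2,\omega_{Z,i}\rangle .$$

Comparing $\widehat y_i^2$ with $\widehat x_i^2$ on the test $\omega_{Z,i}/\Theta^2$ proves (15).

Now sum (15) over the blocks. The load bound gives $\sum_{Z,i}\rho_{Z,i}^2\leqslant\Theta^2N^{5/t+o(1)}$. By the choice of $t$ and $\xi$, the total error is therefore $O(1/\Theta)$.

Let $\omega_i$ be the sum of $\omega_{Z,i}$ over the blocks with $i$ active. Then $\omega_i\leqslant\Theta^2$, and $\omega_i$ has cost $O(1)$ given $X$ and the block system. By (11),

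$$\sum_Z\mu(Z)\lesssim\frac12\sum_i\langle x_i^2,\omega_i\rangle\lesssim\frac12\sum_i\langle y_i^2,\omega_i\rangle=\sum_ZM(Z).$$

The last equality holds because each block has exactly two active indices. Adding all the parts gives $\mu(E)\lesssim M(E)$. □

We return to (P). By adding one variable, constrained to its own one-dimensional unit sphere, we may assume that $f$ is homogeneous of degree $d$. This preserves the optimal value, because $f(|x|)\geqslant f(x)$. We also assume that $f\neq0$.

**Algorithm 4.1** **Step 0** Input $f$ and $\delta>0$. Let $\mathscr A$ be the symmetric tensor of $f$ on $E=\{1,\dots,n\}^d$. Choose an integer $1/w\geqslant\max\{10,18d/\delta\}$. Let $N$ be the least power of $2^{1/w^2}$ with $N\geqslant n^d$. Let $X$ consist of $\mathscr A$, the indicators $1_{\{e_s=e_1\}}$, and the indicators of the $k$ groups of variables.

**Step 1** Run all programs of length at most $N^{17w}$ on $X$. Whenever the output is a positive function $y$ of $e_1$, normalize each of its $k$ groups of coordinates to obtain a feasible point $\overline y$.

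**Step 2** Evaluate each $f(\overline y)$ with relative error at most $1/N$, and output a point with the largest computed value.

The output is represented by the rational vector $y$.

**Theorem 4.2** *Fix $d$, $k$ and $\delta>0$. There is $c=c(d,k,\delta)>0$ such that a $(1-n^{-c})$-bound approximation solution of* (P) *can be computed deterministically in time $\exp(O(n^\delta))L^{O(1)}$, where $L$ is the bit size of the input. In particular, this holds for* (P1) *and* (P2) *with nonnegative rational tensors.*

*Proof* For bounded $n$, a fixed grid suffices. For large $n$, we use Algorithm 4.1.

Put $m=N^{17w}$. There are $N^{O(m)}$ programs. Each instruction multiplies the bit length of the stored entries by at most $N^{O(1)}$. A call of Algorithm 2.1 takes time $N^{O(\log N)}$ times a polynomial in that length. Since $N=O(n^d)$, the total time is $N^{O(m)}L^{O(1)}\leqslant\exp(O(n^\delta))L^{O(1)}$.

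Let $\Sigma$ be the sum of the entries of $\mathscr A$. Then $\Sigma/N\leqslant\|\mathscr A\|\leqslant\Sigma$. So some tensor $\mathscr T=2^j\mathscr A/\Sigma$, of cost $O(\log N)$, satisfies $1/2\leqslant\|\mathscr T\|\leqslant1$.

We also have $\|\mathscr A\|\leqslant d^df_{\max}$. Indeed, if $x_1,\dots,x_d$ are nonnegative unit vectors, then their average $u$ is entrywise at most some feasible point, and $\mathscr A(x_1,\dots,x_d)\leqslant d^df(u)$.

Let $x^*\geqslant0$ be optimal, and put $x=x^*/\sqrt k$ and $\ell=1/w+1$. Apply Lemma 2.2 to $x^2$ with test cost $2m_\ell$. It gives a positive vector $y$ of cost at most $N^{16w+5w^2+o(1)}\leqslant m$, so $y$ is among the candidates.

The indicators $1_{\{e_s=e_1\}}$ allow a function to be moved between coordinates at cost $O(1)$. Hence Theorem 4.1 applies to the tuples $(x,\dots,x)$ and $(y,\dots,y)$, and gives

$$f(y)\geqslant k^{-d/2}f_{\max}-2N^{-c_\ell}\|\mathscr A\|\geqslant\big(k^{-d/2}-2d^dN^{-c_\ell}\big)f_{\max}.$$

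Testing against the indicators of the groups shows that each group of $y$ has squared norm at most $1/k+\tau$. Thus $\overline y\geqslant(1/k+\tau)^{-1/2}y$ entrywise, and

$$f(\overline y)\geqslant\big(1-O(N^{-c_\ell}+\tau)\big)f_{\max}.$$

Step 2 loses only a factor $1-O(1/N)$. The theorem follows for a sufficiently small $c>0$. □

The last result locates the threshold for NP-hardness. Part (b) is the classical reduction [11,13,14] with padding, and is included to show that (a) is sharp.

**Theorem 4.3** *Fix $d\geqslant3$ and $k$.*

(a) *Let $0<\varepsilon(n)<1$ with $\varepsilon(n)=n^{-o(1)}$. If ETH holds, then computing a $(1-\varepsilon(n))$-bound approximation solution of* (P) *is not NP-hard under deterministic polynomial-time reductions.*

(b) *For every fixed $c>0$, computing a $(1-n^{-c})$-bound approximation solution of* (P1)*, or of* (P2)*, is NP-hard.*

*Proof* (a) For every $\delta>0$, Theorem 4.2 reaches accuracy $\varepsilon(n)$ for all large $n$ in time $\exp(O(n^\delta))L^{O(1)}$. Taking $\delta$ small in terms of the degree of the reduction would solve 3-SAT in subexponential time, contrary to ETH.

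(b) Let $G$ be a graph on $q$ vertices with clique number $\omega\geqslant2$. The Motzkin–Straus theorem [13] states that the maximum of $2\sum_{ij\in G}p_ip_j$ over the probability simplex is $1-1/\omega$. It follows that the instance $2\sum_{ij\in G}x_ix_jy_iy_j$ of (P2) has optimal value $1-1/\omega$. By the Cauchy–Schwarz inequality in $z$, the instance $x_0^{d-3}\sum_{ij\in G}z_{ij}x_ix_j$ of (P1) has optimal value $C_d\sqrt{1-1/\omega}$, where $C_d>0$ depends only on $d$.

In both cases, different clique numbers give values with relative distance $\Omega(q^{-2})$. Add unused variables until $n^{-c}\leqslant q^{-3}$. The size remains polynomial in $q$, and for large $q$ an approximation solution determines $\omega$. □
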